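# The welfare of edge pricing for heterogeneous users with elastic demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study edge taxes in nonatomic multicommodity networks whose users differ in their sensitivity to money and travel only if their benefit covers their cost. Welfare is total benefit minus total latency, with payments treated as transfers. In this model there may be no taxes that induce the optimum. We determine the worst-case loss exactly. If the sensitivities lie within a factor $R$ of each other, then every network with continuous increasing latencies has taxes whose equilibria attain a $1/(1+\ln R)$ fraction of the optimal welfare. No incentive-compatible mechanism guarantees a larger fraction, even on a single edge. For polynomial latencies with nonnegative coefficients and piecewise linear benefits, $1+\ln R$ is also the approximation threshold for computing the best taxes, unless P = NP. For convex latencies, a randomized local tax that uses only the range of the sensitivities loses a factor of at most $(1+o(1))\ln R$ in expectation.

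## 1 Introduction

We consider a network shared by infinitesimal selfish users. Each user decides whether to travel between her origin and destination and, if so, along which path. The latency of an edge grows with its flow, and the system settles in a *Wardrop equilibrium*, where nobody gains by changing her decision. Since users ignore the delay they cause to others, the designer places nonnegative *taxes* on the edges. Everyone pays the same tax on an edge, but users are *heterogeneous*: a member of class $i$ regards one unit of money as $a(i)$ units of time.

For homogeneous users, marginal cost taxes induce the social optimum, whether demands are fixed or elastic [2]. For heterogeneous users with fixed demands, optimal taxes exist in single-commodity [5] and multicommodity networks [19, 9, 14]. The case of users who are both heterogeneous and free to stay home was studied by Karakostas and Kolliopoulos [15]. Their main theorem gives taxes under which the demand that materializes is routed with minimum latency. As they point out, this places no value on the trips that the taxes deter. They therefore also consider the model with *participation benefits* [11], and show by example that its optimum may be impossible to induce. Clark, Sumalee, Shepherd and Connors [4] also prove such an impossibility.

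These results leave open how much of the optimal welfare taxes *can* secure. The difficulty is that a tax may remove the wrong users. It deters a tax-sensitive user with a valuable trip before an insensitive user with a nearly worthless one. Latency deters all users equally, but it destroys welfare in doing so. The designer must balance the two on all edges at once.

Let all sensitivities lie within a factor $R$ of each other. In Section 3 we show that some taxes always secure a fraction

$$\frac{1}{1+\ln R}$$

of the optimal welfare. This is Theorem 1, our main result. The bound does not depend on the network or on the number of classes, and it needs no convexity or smoothness of the latencies. We are not aware of an earlier worst-case guarantee on the welfare of the best taxes in this model.

The proofs for fixed demands [19, 9, 14] obtain taxes as multipliers of constraints on the edge flows. We constrain instead the flow *weighted by sensitivity*, and relax all these constraints at a common rate. The value of the resulting concave program grows at a rate equal to the tax burden felt by the users. Participation is voluntary, so this burden never exceeds the welfare, and integration gives the logarithm. This last step is akin to the sweep over price scales used in revenue maximization, see e.g. [1].

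One might hope to do better with path prices, lotteries, priorities or subsidies. In Section 4 we show that no incentive-compatible mechanism has a better worst-case guarantee than edge taxes. The use of waiting or rationing when agents value money differently is an established theme in economics [17, 7, 18]. Hartline and Roughgarden [13] proved a logarithmic loss, in terms of the number of agents, for mechanisms that can only burn payments. Our instance is a relative of the equal-revenue distribution of auction theory.

In Section 5 we turn to computation, for polynomial latencies with nonnegative coefficients and piecewise linear benefits. Taxes within a factor $1+\ln R+\varepsilon$ of the optimal welfare can be found in polynomial time. For each fixed $R>1$, every constant factor below $1+\ln R$ is NP-hard, even against the weaker benchmark of the *best taxes*.

The taxes of Theorem 1 depend on the demands. In Section 6 we show that for convex latencies this knowledge is asymptotically unnecessary. It suffices to charge for congestion delay at a single, randomly chosen rate. Delay-based charging has been studied by simulation [16], and network-agnostic taxes for heterogeneous users with fixed demands are studied in [3]. Our analysis also gives bounds that do not involve $R$, and the exact leading constant for polynomial latencies of each degree. A different kind of bound, on the loss caused by deviating from marginal cost prices, appears in [20].

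Finally, Section 7 compares welfare with the two objectives of [15]. Insisting on minimum-latency routing can reduce welfare by a factor arbitrarily close to $R$. For the ratio of social costs (latency plus lost benefit), the tight factor is $R$.

## 2 Preliminaries

**The model:** We use the model of [15, Section 4]. There is a directed network $(V,E)$ and there are $k$ user classes. Class $i$ has a nonempty set $\mathcal P_i$ of simple paths from its origin to its destination, and a sensitivity $a(i)$. We regard the sets $\mathcal P_i$ as disjoint. After a change of the unit of money,

$$1\le a(i)\le R\qquad\text{for all } i.$$

The users of class $i$ are the points $z\in[0,G_i]$, where $G_i>0$, and user $z$ gains $\Gamma_i(z)\ge0$ by traveling. Each $\Gamma_i$ is continuous and strictly decreasing. Each edge has a continuous, strictly increasing latency function $l_e:\mathbb R_+\to\mathbb R_+$.

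A path flow $f\ge0$ has demands $g_i=\sum_{P\in\mathcal P_i}f_P$, edge flows $f_e=\sum_{P\ni e}f_P$ and path latencies $l_P(f)=\sum_{e\in P}l_e(f_e)$. Let $K$ be the set of flows with $g_i\le G_i$ for all $i$. Writing $B_i(g)=\int_0^g\Gamma_i(z)\,dz$, we define the *welfare*

$$W(f)=\sum_iB_i(g_i)-\sum_ef_el_e(f_e),\qquad W_{OPT}=\max_{f\in K}W(f).$$

The social cost of [15, Section 4] is $\sum_iB_i(G_i)-W(f)$, so it has the same optimal flows.

Under taxes $b\in\mathbb R_+^E$, a path $P\in\mathcal P_i$ costs $T_P(f)=l_P(f)+a(i)b_P$, where $b_P=\sum_{e\in P}b_e$. Let $u_i=\min_{P\in\mathcal P_i}T_P(f)$.

**Definition 1** *A flow $f\in K$ is an* equilibrium *for $b$ if, for all $i$ and $P\in\mathcal P_i$,*

$$f_P>0\Rightarrow T_P(f)=u_i,\qquad g_i>0\Rightarrow\Gamma_i(g_i)\ge u_i,\qquad g_i<G_i\Rightarrow\Gamma_i(g_i)\le u_i.$$

Since $B_i(g_i)\ge g_i\Gamma_i(g_i)$, every class has nonnegative surplus at an equilibrium:

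$$B_i(g_i)-\sum_{P\in\mathcal P_i}f_PT_P(f)=B_i(g_i)-g_iu_i\ge0.\tag{1}$$

We will use the potential of Beckmann, McGuire and Winsten [2] and the *weighted edge flows*, defined by

$$\Phi(f)=\sum_iB_i(g_i)-\sum_e\int_0^{f_e}l_e(z)\,dz,\qquad y_e(f)=\sum_ia(i)\sum_{P\in\mathcal P_i:\,e\in P}f_P.$$

Note that $f_e\le y_e(f)\le Rf_e$. Also $\Phi=W+\Psi$, where

$$\Psi(f)=\sum_e\int_0^{f_e}\big(l_e(f_e)-l_e(z)\big)\,dz$$

is nondecreasing in every edge flow. Put $\Lambda=1+\max_i\Gamma_i(0)$. The following standard facts are proved in Section 3.2.

**Lemma 1** *The equilibria for $b$ are the maximizers of $\Phi(f)-\langle b,y(f)\rangle$ over $K$. They all have the same welfare, denoted $W(b)$. Replacing each $b_e$ by $\min\{b_e,\Lambda\}$ changes neither the maximizers nor the maximum value. The maximum $W_{TAX}:=\max_{b\ge0}W(b)$ is attained.*

## 3 The welfare problem

Fix a target flow $\hat f\in K$, and let $c=(\hat f_e)_{e\in E}$ be its vector of edge flows. For $t\in[1,R]$ consider the concave program

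$$F(t)=\max\big\{\Phi(f)\ :\ f\in K,\quad y_e(f)\le t\,c_e\ \ \forall e\in E\big\}.\tag{MP$_t$}$$

At $t=1$ no edge can be more congested than in $\hat f$, but the sensitive users may be squeezed out. At $t=R$ the flow $\hat f$ is feasible, but so are much more congested flows. We look for taxes among the multipliers of this family of programs.

**Theorem 1** *In every instance with sensitivities in $[1,R]$ there are taxes $b\in\mathbb R_+^E$ such that every equilibrium $f$ for $b$ satisfies*

$$W(f)\ge\frac{W_{OPT}}{1+\ln R}.$$

The case $R=1$ is the classical fact that homogeneous users can be steered to the optimum.

### 3.1 Proof of Theorem 1

The proof has two ingredients. Lemma 2 bounds the growth of $F$ by the welfare of equilibria, and Lemma 3 relates the total growth of $F$ to $W(\hat f)$. Their proofs are given in Section 3.2. Let $f^t$ be an optimal solution of (MP$_t$).

**Lemma 2** *For each $t\in[1,R]$ there are taxes $b^t\ge0$ for which $f^t$ is an equilibrium and $\langle b^t,y(f^t)\rangle=t\langle b^t,c\rangle$. Moreover,*

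$$F(s)-F(t)\le\Big(\frac st-1\Big)W(b^t)\qquad\text{for all } s\in[t,R].$$

**Lemma 3** $W(\hat f)\le W(b^1)+F(R)-F(1)$.

Let $\tau>0$ and put $t_j=\min\{(1+\tau)^j,R\}$ for $j=0,\dots,N$, where $N$ is the first index with $t_N=R$. Since $z-1\le z\ln z$ for $z\ge1$,

$$\sum_{j<N}\Big(\frac{t_{j+1}}{t_j}-1\Big)\le(1+\tau)\sum_{j<N}\ln\frac{t_{j+1}}{t_j}=(1+\tau)\ln R.$$

Equilibrium welfare is nonnegative by (1). Summing Lemma 2 over consecutive grid points and applying Lemma 3, we obtain

$$W(\hat f)\le\big(1+(1+\tau)\ln R\big)\max_{0\le j\le N}W(b^{t_j}).\tag{2}$$

Take $\hat f$ optimal and let $\tau\to0$. This gives $W_{OPT}\le(1+\ln R)W_{TAX}$, and the theorem follows from Lemma 1. □

### 3.2 Proofs of Lemmata 1, 2 and 3

**Proof of Lemma 1** The function $\Phi-\langle b,y\rangle$ is concave and continuously differentiable. Its partial derivative in $f_P$, for $P\in\mathcal P_i$, is $\Gamma_i(g_i)-T_P(f)$. The set $K$ is a product of one simplex per class. Hence $f$ is a maximizer exactly when, in each class, only paths of largest derivative carry flow, and this derivative is nonnegative if $g_i>0$ and nonpositive if $g_i<G_i$. This is Definition 1.

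The function $\Phi$ is strictly concave in the vector of demands and edge flows, and $y$ is linear. So all maximizers have the same demands and edge flows, and therefore the same welfare.

An edge with tax at least $\Lambda$ carries no flow in equilibrium. The objectives before and after truncation agree on flows that avoid such edges, which proves the third claim. Finally, the pairs $(b,f)\in[0,\Lambda]^E\times K$ in which $f$ is a maximizer for $b$ form a compact set, on which $W(f)$ is continuous. □

**Proof of Lemma 2** The flow $f^t$ maximizes the linear function $\langle\nabla\Phi(f^t),f\rangle$ over the feasible polytope of (MP$_t$). Linear programming duality gives multipliers $b^t\ge0$ for the constraints $y_e(f)\le tc_e$ such that $\langle b^t,y(f^t)\rangle=t\langle b^t,c\rangle$ and $f^t$ maximizes $\langle\nabla\Phi(f^t),f\rangle-\langle b^t,y(f)\rangle$ over $K$. By concavity, $f^t$ maximizes $\Phi-\langle b^t,y\rangle$ over $K$. Thus it is an equilibrium for $b^t$. Comparing it with $f^s$ gives

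$$F(s)-F(t)\le\langle b^t,y(f^s)-y(f^t)\rangle\le(s-t)\langle b^t,c\rangle=\Big(\frac st-1\Big)\langle b^t,y(f^t)\rangle.$$

Summing (1) over the classes gives $\langle b^t,y(f^t)\rangle\le W(f^t)=W(b^t)$. □

**Proof of Lemma 3** Since $y_e(\hat f)\le Rc_e$, the flow $\hat f$ is feasible for (MP$_R$). Hence

$$F(R)\ge W(\hat f)+\Psi(\hat f).$$

On every edge $f^1_e\le y_e(f^1)\le\hat f_e$. By the monotonicity of $\Psi$,

$$F(1)=W(b^1)+\Psi(f^1)\le W(b^1)+\Psi(\hat f).$$

Subtracting proves the lemma. □

## 4 A matching bound for arbitrary mechanisms

In this section the designer has much more power than edge taxes provide. She knows the instance and observes origins and destinations. She cannot observe the benefit or sensitivity of an individual.

**Definition 2** *A* mechanism *assigns to each user, at random, a path or no trip, a nonnegative time loss, and a payment of either sign. These are jointly measurable and have finite expectations. In every realization the total time loss is at least the total latency of the resulting flow.*

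*The* outcome *of a user is the triple $(q,w,p)$ of her probability of traveling, expected time loss and expected payment. A user with benefit $v$ and sensitivity $a$ values it at $qv-w-ap$. The mechanism is* incentive compatible *if no user strictly prefers the outcome of another user with the same available paths. Its* welfare *is the integral of $qv-w$ over the users.*

Equilibria under edge or path taxes are special cases. The definition also allows lotteries, subsidies, imposed waiting, and priority schemes that redistribute delay. It requires neither budget balance nor voluntary participation.

For an integer $d\ge1$ let $\beta_d=d/(d+1)^{1+1/d}$, the constant familiar from [6]. Note that $\beta_d\to1$ as $d\to\infty$.

**Theorem 2** *Let $R>1$, let $d\ge1$ be an integer, and let $0<\rho<\beta_d(1+\ln R)$. There is an instance with a single edge of latency $x^d$ and sensitivities in $[1,R]$ in which every incentive-compatible mechanism has welfare less than $W_{OPT}/\rho$. In particular, the factor $1+\ln R$ of Theorem 1 cannot be improved by any such mechanism.*

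We use the following construction three times. Fix $r>1$, $\eta\in(0,1/4]$ and numbers $1=v_0<v_1<\dots<v_n$. A class of *type $j$* and mass $G$ has sensitivity $r^j$ and benefit function $v_j-\eta z/G$ on $[0,G]$. Put

$$\pi_j=\frac{r\,(v_j-v_{j-1})}{r-1},\qquad\eta'=\frac{r+1}{r-1}\,\eta,\qquad\hat x=\Big(\frac{v_n}{d+1}\Big)^{1/d}.$$

Then $\hat x\le v_n$ and

$$\hat x\,(v_n-\hat x^d)=\beta_d\,v_n^{1+1/d}.\tag{3}$$

The next lemma says that if type $j-1$ is to be kept out, a traveler of type $j$ can retain only about $\pi_j$ of her benefit.

**Lemma 4** *Let $j\ge1$. Suppose that some user of type $j$ weakly prefers $(q,w,p)$ to $(q',w',p')$, and some user of type $j-1$ weakly prefers $(q',w',p')$ to $(q,w,p)$. If $q,q'\in[0,1]$ and $w'\ge0$, then*

$$qv_j-w\le q\pi_j+q'v_n+\eta'.$$

**Proof:** The benefits of the two users are within $\eta$ of $v_j$ and $v_{j-1}$ respectively. Hence

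$$\begin{aligned}(q-q')v_j-(w-w')-r^j(p-p')&\ge-\eta,\\ (q-q')v_{j-1}-(w-w')-r^{j-1}(p-p')&\le\eta.\end{aligned}$$

Subtract $r$ times the second inequality from the first, so that the payments cancel. Since $rv_{j-1}-v_j=(r-1)(v_j-\pi_j)$, we get

$$w\ge w-w'\ge(q-q')(v_j-\pi_j)-\eta'.$$

The claim follows because $v_j-\pi_j\le v_n$. □

**Proof of Theorem 2** Let $r=R^{1/n}$ and

$$v_j=1+j(1-1/r),\qquad\text{so that }\pi_j=1\text{ for all } j\ge1.\tag{4}$$

As $n\to\infty$, $v_n\to1+\ln R$. Fix $n$ with $\beta_dv_n>\rho$. For $j=0,\dots,n$ take one class of type $j$ and mass $G_j=M^{n+1-j}$, where $M>v_n$. Routing $\hat x$ units of type $n$ shows, by (3), that

$$W_{OPT}\ge\beta_dv_n^{1+1/d}-\eta M.$$

Consider an incentive-compatible mechanism, and let $Q$ be its expected flow. By Jensen's inequality its welfare is at most $v_nQ-Q^{d+1}$. We may assume the welfare is positive, so $Q\le v_n^{1/d}$.

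For each $j\ge1$, some user of type $j-1$ travels with probability $q'\le Q/G_{j-1}$. Apply Lemma 4 to this user and each user of type $j$. For users of type $0$ we have $qv-w\le q$ directly. Integrating over all users, the welfare is at most

$$Q+\sum_{j=1}^nG_j\Big(\frac{Qv_n}{G_{j-1}}+\eta'\Big)\le v_n^{1/d}\Big(1+\frac{nv_n}{M}\Big)+\eta'nM^n.$$

Choose first $M$ large and then $\eta$ small. The ratio of the two bounds becomes arbitrarily close to $\beta_dv_n$, which exceeds $\rho$. □

## 5 Computability of good taxes

Call an instance *explicit* if each $\mathcal P_i$ consists of all simple paths between its endpoints, each $l_e$ is a nonconstant polynomial with nonnegative coefficients, each $\Gamma_i$ is piecewise linear, and all data are rational. Polynomials are given by their full lists of coefficients. Let $L$ be the input length.

**Theorem 3**

1. *Given an explicit instance and $\varepsilon\in(0,1)$, one can compute taxes $b$ with $W(b)\ge W_{OPT}/(1+\ln R+\varepsilon)$ in time polynomial in $L$ and $1/\varepsilon$.*
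2. *Fix $R>1$ and $1\le\rho<1+\ln R$. Unless P = NP, no polynomial-time algorithm finds taxes with $W(b)\ge W_{TAX}/\rho$ on all explicit instances with sensitivities in $[1,R]$. This holds even on series-parallel networks with multiple origin-destination pairs.*

**Proof of Part 1** We use the following standard consequence of the ellipsoid method [12, Chapter 4]. A concave function can be maximized over an explicitly given rational polytope, to additive error $\delta$, in time polynomial in the input length and $\log(1/\delta)$. This requires that the function can be evaluated to any prescribed number of bits in polynomial time and has a Lipschitz constant of polynomial bit length.

To optimize over $K$ we use one variable in $[0,G_i]$ for each class $i$ and each edge. Deleting flow on cycles decreases neither $W$ nor $\Phi-\langle b,y\rangle$, and the remaining flow decomposes into polynomially many paths. Both objectives are concave on explicit instances.

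We first show that near-equilibria have nearly the equilibrium welfare. Let $d_e$ be the degree of $l_e$. Let $\mu>0$ be the least of the leading coefficients of the $l_e$ and the absolute slopes of the $\Gamma_i$. Then $l_e(x+z)-l_e(x)\ge\mu z^{d_e}$ for $x,z\ge0$. Suppose that $f\in K$ maximizes $\Phi-\langle b,y\rangle$ to within $\delta$, and let $f^*$ be an exact maximizer. Expanding around $f^*$, where the first-order term is nonpositive, gives

$$\delta\ge\frac\mu2\sum_i(g_i-g_i^*)^2+\sum_e\frac{\mu}{d_e+1}\,|f_e-f_e^*|^{d_e+1}.$$

Welfare is a $2^{\mathrm{poly}(L)}$-Lipschitz function of the demands and edge flows. So for each $\sigma\in(0,1)$ there is a $\delta>0$, independent of $b$ and with $\log(1/\delta)=\mathrm{poly}(L,\log(1/\sigma))$, such that

$$f\text{ maximizes }\Phi-\langle b,y\rangle\text{ to within }\delta\quad\Longrightarrow\quad|W(f)-W(b)|\le\sigma.\tag{5}$$

In particular, $W(b)$ can be estimated to within $\sigma$ in polynomial time.

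Compute $\hat f\in K$ with $W(\hat f)\ge W_{OPT}-\sigma$, and use it as the target flow. The function $Z(b)=\max_{f\in K}\{\Phi(f)-\langle b,y(f)\rangle\}$ is convex and $2^{\mathrm{poly}(L)}$-Lipschitz, and it can be evaluated to any precision. For all $b\ge0$ we have $Z(b)+t\langle b,c\rangle\ge F(t)$, with equality at $b^t$. By the truncation claim of Lemma 1,

$$F(t)=\min\{Z(b)+t\langle b,c\rangle:\ b\in[0,\Lambda]^E\}.$$

For each grid point $t$ of Section 3.1, compute a $\delta$-optimal solution $\tilde b^t$ of this problem. Then

$$\Phi(f^t)-\langle\tilde b^t,y(f^t)\rangle\ge F(t)-t\langle\tilde b^t,c\rangle\ge Z(\tilde b^t)-\delta,$$

so (5) gives $W(\tilde b^t)\ge W(f^t)-\sigma$. Output the candidate $b$ with the largest estimated welfare. By (2),

$$W(b)\ge\frac{W_{OPT}-\sigma}{1+(1+\tau)\ln R}-3\sigma.$$

If $W_{OPT}=0$, any taxes will do. Otherwise $\Gamma_i(0)>l_P(0)$ for some $i$ and $P\in\mathcal P_i$, and routing a small amount on $P$ shows that $W_{OPT}\ge2^{-\mathrm{poly}(L)}$. Since we may take $\ln R=O(L)$, it suffices to use $\tau=\varepsilon/\mathrm{poly}(L)$ and $\sigma=\varepsilon2^{-\mathrm{poly}(L)}$. The grid then has polynomial size. □

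**Proof of Part 2** We reduce from 3SAT, using an encoding by paths with forbidden pairs in the manner of [10]. Choose constants $n$, $d$ and a rational $r>1$ such that $r^n\le R$ and the numbers (4) satisfy $\beta_dv_n>\rho$. Fix an integer $M>v_n$, and a rational $\eta\in(0,1/4]$ so small that

$$\beta_dv_n^{1+1/d}-2\eta M>\rho\,(1+\eta')\,v_n^{1/d}.\tag{6}$$

For each variable, build a block of two parallel two-edge paths, and label their middle vertices with the two literals of the variable. For each clause, build a similar block with one path for each of its literals. Connect in series, from a vertex $s$ to a vertex $s'$, the variable blocks, then a single edge $e_0$, and then the clause blocks. The latency of $e_0$ is $x^d$. Every other edge has latency $\eta x/(M|E|)$.

A *conflict pair* consists of a middle vertex of a variable block and a middle vertex of a clause block with complementary labels. There is one class of type $n$ from $s$ to $s'$. For each conflict pair and each $j<n$, there is one class of type $j$ from the first vertex of the pair to the second. All classes have mass $M$.

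*Suppose the formula is satisfiable.* Let $P$ be an $s$–$s'$ path that visits only literals that are true in a satisfying assignment. It contains no conflict pair. Let $f$ route $\hat x$ units of the type $n$ class on $P$, and nothing else. Writing $\Gamma$ for the benefit function of that class,

$$\Gamma(\hat x)-l_P(f)\ge v_n-\hat x^d-2\eta\ge0.$$

Put the tax $(\Gamma(\hat x)-l_P(f))/r^n$ on $e_0$, no tax on the rest of $P$, and the tax $\Lambda$ on every edge outside $P$. Every other path of every class uses an edge outside $P$, so $f$ is an equilibrium. By (3), $W_{TAX}\ge\beta_dv_n^{1+1/d}-2\eta M$.

*Suppose the formula is unsatisfiable.* Then every $s$–$s'$ path contains a conflict pair, since otherwise its choices in the variable blocks would satisfy every clause. Let $f$ be an equilibrium for arbitrary taxes $b$. All paths use $e_0$, and nobody accepts a latency above $v_n$. Hence the total flow is at most $v_n^{1/d}<M$, and no class travels in full.

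Let $P$ be a path used by a class of type $j\ge1$. It has a subpath $P'$ that joins a conflict pair, with $P'=P$ if $j<n$. The type $j-1$ class of that pair does not travel in full. So one of its users weakly prefers staying home to taking $P'$, and hence to the outcome $(1,l_P(f),b_P)$. Lemma 4, with $(q',w',p')=(0,0,0)$, gives $v_j-l_P(f)\le1+\eta'$. The same bound is trivial for type $0$. Therefore $W(f)\le(1+\eta')v_n^{1/d}$.

By (6) and (5), estimating the welfare of $\rho$-approximate taxes to a small constant error decides satisfiability. □

## 6 Taxes that do not depend on the demands

In this section all latency functions are convex. Let $\bar l_e(x)=l_e(x)-l_e(0)$ be the delay caused by congestion. The *delay tax of rate $\kappa\ge0$* charges $\kappa\bar l_e(f_e)$ on each edge $e$. A flow $f$ is an equilibrium of this rule if it is an equilibrium for the taxes $b_e=\kappa\bar l_e(f_e)$.

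**Theorem 4** *Let the latencies be convex. For each $\kappa$, the delay tax has equilibria, all with the same welfare $W_\kappa$. Fix $\theta\in(0,1]$, and draw $\kappa$ from $[\theta/R,\infty)$ with density proportional to $1/(\kappa(1+\kappa))$. Then*

$$\mathbb E[W_\kappa]\ge\frac{W_{OPT}}{(1+\theta)\ln(1+R/\theta)}.$$

The choice $\theta=1$ gives the factor $2\ln(1+R)$. For large $R$, the choice $\theta=1/\ln R$ gives $\ln R+\ln\ln R+O(1)$. By Theorem 2, the leading term cannot be improved even by a mechanism that knows the instance.

**Proof:** Define

$$N_i(f)=B_i(g_i)-\sum_{P\in\mathcal P_i}f_Pl_P(0),\qquad S_i(f)=\sum_{P\in\mathcal P_i}f_P\sum_{e\in P}\bar l_e(f_e).$$

The welfare of class $i$ is $W_i=N_i-S_i$, and $W=\sum_iW_i$. Since $\bar l_e$ is convex and vanishes at $0$,

$$\sum_e\int_0^{f_e}\bar l_e(z)\,dz\le\frac12\sum_iS_i(f).\tag{7}$$

Consider

$$H_\kappa(f)=\sum_i\frac{N_i(f)}{1+\kappa a(i)}-\sum_e\int_0^{f_e}\bar l_e(z)\,dz,\qquad H(\kappa)=\max_{f\in K}H_\kappa(f).$$

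The function $H_\kappa$ is concave. Its derivative in $f_P$, for $P\in\mathcal P_i$, is $(\Gamma_i(g_i)-T_P(f))/(1+\kappa a(i))$, where $T_P$ includes the delay tax. As in Lemma 1, its maximizers are exactly the equilibria, and they have the same demands and edge flows. Thus $W_\kappa$ is well defined and $W_\kappa\le W_{TAX}$. Limits of maximizers are maximizers, so $W_\kappa$ is continuous in $\kappa$.

Put $z_i=\kappa a(i)$. At an equilibrium, (1) reads $N_i\ge(1+z_i)S_i$. Hence

$$0\le S_i\le\frac{N_i}{1+z_i},\qquad W_i\ge\frac{z_iN_i}{1+z_i}\ge0.\tag{8}$$

The function $H$ is a maximum of uniformly Lipschitz functions of $\kappa$, so it is Lipschitz. Let $\kappa>0$ be a point where it is differentiable, and let $f$ be an equilibrium for this rate. The function $\kappa'\mapsto H(\kappa')-H_{\kappa'}(f)$ has a minimum at $\kappa$. Together with (8), this gives

$$0\le-\kappa H'(\kappa)=\sum_i\frac{z_iN_i}{(1+z_i)^2}\le\sum_i\frac{W_i}{1+z_i}\le\frac{W_\kappa}{1+\kappa}.\tag{9}$$

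Also $0\le H(\kappa)\le\sum_iB_i(G_i)/(1+\kappa)$, so $H$ vanishes at infinity. Integrating (9),

$$H(\theta/R)\le\int_{\theta/R}^\infty\frac{W_\kappa\,d\kappa}{\kappa(1+\kappa)}=\ln(1+R/\theta)\,\mathbb E[W_\kappa].\tag{10}$$

Let $\hat f$ be optimal. Then $N_i(\hat f)\ge0$ for every $i$, since otherwise removing class $i$ would increase the welfare. By (7) and $\theta\le1$,

$$H(\theta/R)\ge\frac1{1+\theta}\sum_iN_i(\hat f)-\frac12\sum_iS_i(\hat f)\ge\frac{W_{OPT}}{1+\theta}.\tag{11}$$

Inequalities (10) and (11) prove the theorem. □

The ratio $R$ may be large merely because of a few outliers, or because a few groups of users lie far apart. The function $H$ gives better bounds in both situations.

**Corollary 1** *Let the latencies be convex.*

1. *Let $0<\alpha\le\alpha'$, and let $X$ be the sum of $B_i(G_i)$ over the classes with $a(i)\notin[\alpha,\alpha']$. Then $W_{OPT}\le2(1+\ln(\alpha'/\alpha))W_{TAX}+2X$.*
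2. *If the sensitivities take $\nu$ distinct values, then $W_{OPT}\le2\nu\ln(1+4\nu)\,W_{TAX}$.*

**Proof:** For Part 1, write $X=X_-+X_+$ for the contributions of the classes below $\alpha$ and above $\alpha'$. Removing the latter from an optimal flow loses at most $X_+$. Applying the argument for (11) to the remaining flow gives $2H(1/\alpha')\ge W_{OPT}-X_+$. By (9),

$$H(1/\alpha')\le H(1/\alpha)+W_{TAX}\ln(\alpha'/\alpha).$$

At rate $1/\alpha$, (8) gives $N_i/(1+z_i)\le W_i$ whenever $a(i)\ge\alpha$. Hence $H(1/\alpha)\le W_{TAX}+X_-$. These three inequalities prove Part 1.

For Part 2, note that (7) and (8) give $\sum_iN_i/(1+z_i)\le2H(\kappa)\le2H(0)$ at equilibrium. Fix one sensitivity value $a$, and let $z=\kappa a$. The classes with this sensitivity contribute at most

$$\min\Big\{2H(0)\,z,\ \frac{W_{TAX}}{1+z}\Big\}$$

to $-\kappa H'(\kappa)$ in (9). Integrate against $d\kappa/\kappa=dz/z$, using the first bound for $z\le1/(4\nu)$ and the second for larger $z$. Summing over the $\nu$ values gives

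$$H(0)\le H(0)/2+\nu\ln(1+4\nu)\,W_{TAX}.$$

Finally, $H(0)=\max_K\Phi\ge W_{OPT}$. □

The factor in Part 2 cannot be less than $\nu$, as the construction of Theorem 2 shows with $n=\nu-1$ and $r,d$ large. We do not know whether the extra logarithm is necessary.

For polynomial latencies we can identify the coefficient of $\ln R$. Let $\gamma_d=(d+1)^{-1/d}$, which increases with $d$.

**Theorem 5** *Fix $d\ge1$. Consider the instances with $W_{OPT}>0$, sensitivities in $[1,R]$, and polynomial latencies of degree at most $d$ with nonnegative coefficients. The supremum of $W_{OPT}/W_{TAX}$ over these instances is $(\gamma_d+o(1))\ln R$ as $R\to\infty$. For affine latencies it is $(\frac12+o(1))\ln R$.*

**Proof:** For the upper bound we begin with the comparison technique of [6]. Let $f$ be an untaxed equilibrium and let $\hat f$ be optimal. By Definition 1, $g_i$ maximizes $B_i(g)-gu_i$ over $[0,G_i]$. Hence

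$$W_{OPT}\le W(f)+\sum_e\hat f_e\big(l_e(f_e)-l_e(\hat f_e)\big).$$

For $x,z\ge0$ and $1\le j\le d$ we have $z(x^j-z^j)\le\beta_jx^{j+1}=\gamma_j\int_0^x(x^j-s^j)\,ds$. Applying this to each monomial gives

$$W_{OPT}\le W(f)+\gamma_d\Psi(f)\le W_{TAX}+\gamma_dH(0).$$

Let $\lambda=1/(1+\theta)$. Concavity and (8) give $N_i(\lambda f)\ge\lambda N_i(f)\ge0$. Convexity gives $\int_0^{\lambda f_e}\bar l_e\le\lambda^2\int_0^{f_e}\bar l_e$. Therefore $H(\theta/R)\ge H_{\theta/R}(\lambda f)\ge\lambda^2H(0)$. By (10),

$$W_{OPT}\le\big(1+\gamma_d(1+\theta)^2\ln(1+R/\theta)\big)W_{TAX},$$

and we take $\theta=1/\ln R$.

For the lower bound we use the construction of Section 4, with $r=R^{1/n}$ and a single edge of latency $x^d$. Define $v_j$ recursively as the positive solution of

$$v_j-v_{j-1}=(1-1/r)\,v_j^{-1/d},$$

so that $\pi_j=v_j^{-1/d}$. Take one class of each type, of mass $M>v_n$.

Consider an equilibrium with flow $x>0$ under any taxes. As before, no class travels in full. If type $j$ travels, then $x^d\le v_j$, so $v_j^{-1/d}\le1/x$. For $j\ge1$, Lemma 4 with $(q',w',p')=(0,0,0)$ gives $v_j-x^d\le1/x+\eta'$. For $j=0$ the same bound holds because $v_0=1\le1/x$. Hence $W_{TAX}\le1+\eta'M$. On the other hand, $W_{OPT}\ge\beta_dv_n^{1+1/d}-\eta M$ by (3).

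The recursion implies $v_j\le rv_{j-1}$, so

$$v_j^{1+1/d}-v_{j-1}^{1+1/d}\ge\Big(1+\frac1d\Big)v_{j-1}^{1/d}(v_j-v_{j-1})\ge\Big(1+\frac1d\Big)\frac{1-1/r}{r}.$$

Sum over $j$, let $\eta\to0$, and then let $n\to\infty$. The supremum is at least $\beta_d(1+1/d)\ln R=\gamma_d\ln R$. □

## 7 Comparison to the earlier objectives

The taxes sought in [15, Section 3] induce a flow of minimum total latency for its own demands. Call such taxes *latency-optimal*. The next example shows that Theorem 1 fails if this property is required. Good taxes must sometimes tolerate avoidable congestion, because it keeps low-benefit users away.

**Proposition 1** *For $1\le\rho<R$ there is an instance with two parallel edges and two classes, of sensitivities $1$ and $R$, in which all latency-optimal taxes have $W(b)<W_{OPT}/\rho$.*

**Proof:** Let $\delta\in(0,1/3)$ and $d\ge(R+2)/\delta$. The latencies are $x^d$ and $R+2+x$. Class 1 has sensitivity $1$, mass $2$ and benefits in $[1+2\delta,1+3\delta]$. Class 2 has sensitivity $R$, mass $1$ and benefits in $[R-\delta,R]$.

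No equilibrium uses the second edge. If the flow $x$ on the first edge has minimum total latency, then comparing marginal costs gives $(d+1)x^d\le R+2$. Thus $x^d\le\delta$, and class 1 does not travel in full. The tax on the first edge is therefore at least $1+\delta$, which excludes class 2. Hence $W(b)\le1+3\delta$.

Routing $1-\delta$ units of class 2 gives $W_{OPT}\ge(1-\delta)(R-\delta-(1-\delta)^d)$. Take $\delta$ small and then $d$ large. □

Now let $C(f)=\sum_iB_i(G_i)-W(f)$ be the social cost of [15, Section 4]. It has the same optimal flows as $W$, but the additive shift changes approximation ratios.

**Proposition 2** *In every instance with sensitivities in $[1,R]$, some taxes induce an equilibrium $f$ with $C(f)\le R\min_KC$. The factor $R$ is best possible, even on a single edge.*

**Proof:** Let $\hat f$ be optimal. Following [14, 15], we restrict flows to $K'=\{f\in K:f_e\le\hat f_e\ \forall e\}$. A variational inequality with a continuous map on a nonempty compact convex set has a solution [8, Corollary 2.2.5]. So there is an $f\in K'$ that maximizes, over $f'\in K'$, the linear function

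$$\sum_i\frac1{a(i)}\sum_{P\in\mathcal P_i}f'_P\big(\Gamma_i(g_i)-l_P(f)\big).$$

As in Lemma 2, $f$ is an equilibrium for the multipliers of the constraints $f'_e\le\hat f_e$. Comparing with $f'=\hat f$ and using the concavity of $B_i$, we get

$$\sum_i\frac{B_i(G_i)-B_i(g_i)+\sum_{P\in\mathcal P_i}f_Pl_P(f)}{a(i)}\le\sum_i\frac{B_i(G_i)-B_i(\hat g_i)+\sum_{P\in\mathcal P_i}\hat f_Pl_P(f)}{a(i)}.$$

All numerators are nonnegative, and $l_P(f)\le l_P(\hat f)$. Hence the left side is at least $C(f)/R$ and the right side is at most $C(\hat f)$.

For tightness, take one edge of latency $x^d$ and let $0<\delta<1/R$. Class 1 has sensitivity $1$, mass $\delta^2$ and benefits in $[1+\delta,1+2\delta]$. Class 2 has sensitivity $R$, mass $1$ and benefits in $[R-\delta,R]$. Routing $1-d^{-1/2}$ units of class 2 shows that $\min_KC\le(1+2\delta)\delta^2+o(1)$ as $d\to\infty$.

Consider an equilibrium with flow $x$. If $x^d\ge\delta$, its cost is at least $\delta^{1+1/d}$. If class 2 does not travel, its cost is at least $R-\delta$. Otherwise the tax is at most $1$ and the latency is below $\delta$, so class 1 travels in full. Since $x<1$, at least $\delta^2$ units of class 2 then stay home. For large $d$ the cost is at least $(R-\delta)\delta^2$ in all three cases. Letting $d\to\infty$ and then $\delta\to0$ gives the ratio $R$. □
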